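# Exactness of the Semi-Definite Relaxation for Non-Line-of-Sight Localization: A Proof Without Lifting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the recovery of points in $\mathbb R^k$ from pairwise distances, some of which carry unknown positive biases. Ekambaram, Fanti and Ramchandran showed that a semi-definite relaxation recovers the points if the line-of-sight network is non-contractible, or if the maximum rank of a solution is $k$. Their proof factors a solution of higher rank and realizes it as a network in a higher dimension. We give a short proof that stays in $\mathbb R^k$. Recovery under non-contractibility follows by dropping one nonnegative term from an inequality, and the rank criterion follows from the same inequality by the parallelogram law. The proof needs non-contractibility only in dimension $k$. We also prove the converse when the non-line-of-sight biases are strictly positive.

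***Keywords:*** Non-line-of-sight localization, semi-definite programming, non-contractible networks.

## I. Introduction

Sensor networks often have to infer their geometry from range measurements between nearby nodes. This task is NP-hard in general [1], which has led to the study of convex relaxations. Biswas and Ye [2] introduced a semi-definite programming (SDP) relaxation. So and Ye [3] proved that, for connected networks with exact distances, it succeeds precisely when the distances determine the network in every dimension $h\ge k$.

A non-line-of-sight (NLOS) signal overestimates the distance it measures. Ekambaram, Fanti and Ramchandran [4] therefore added a nonnegative bias variable for each measurement. Their main result [4, Theorem 2] says that the resulting SDP is exact if the line-of-sight (LOS) network is non-contractible, and also if the maximum rank of a solution is $k$. Their proof, the only one we know of, follows the pattern of the unbiased case. A uniqueness lemma supplies a solution of rank above $k$, and a matrix factorization lifts that solution to a higher-dimensional network, contradicting the hypothesis.

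Our point is that the lifting is unnecessary. Once biases are allowed, the measurements are only upper bounds, and the $k$-dimensional output of the SDP already obeys them. Non-contractibility can thus be applied directly to the output.

The ingredients are elementary and have earlier sources. Localization from upper bounds goes back to Doherty, Pister and El Ghaoui [5]. The term we drop is the one dropped when the SDP is compared with the second-order cone relaxation, as in Tseng [6]. Our proof of the rank criterion is an explicit midpoint form of the averaging argument in [3], [4], and we claim no new idea for that part. No result from these papers is assumed below.

## II. Problem Setup

There are $N$ *agents* at unknown locations $p_1,\dots,p_N\in\mathbb R^k$, which form the rows of $P\in\mathbb R^{N\times k}$. There are also $M$ *anchors* at known locations $a_1,\dots,a_M\in\mathbb R^k$. Each measurement is an edge $e\in\mathcal E$, described by two vectors $c_e\in\mathbb R^N$ and $a_e\in\mathbb R^k$.

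- If $e$ joins agents $i$ and $j$, then $c_e$ has entries $1$ at $i$, $-1$ at $j$ and $0$ elsewhere, and $a_e=0$.
- If $e$ joins agent $i$ to anchor $\ell$, then $c_e$ is the $i$th unit vector and $a_e=a_\ell$.

For a candidate placement $X\in\mathbb R^{N\times k}$, the vector along $e$ is
$$v_e(X)=X^Tc_e-a_e .$$
The true length of $e$ is $d_e=\|v_e(P)\|$, and the measured length satisfies
$$\tilde d_e^{\,2}=d_e^2+\beta_e,\qquad \beta_e\ge 0,$$
with $\beta_e=0$ on LOS edges. The algorithm is not told which edges are LOS. As in the theorems of [4], the biases $\beta_e$ are the only errors.

## III. SDP Relaxation

The relaxation of [4] (Algorithm 1 there, with the cost written as in its equation (3)) has variables $X$, a symmetric $N\times N$ matrix $Y$, and $B=(b_e)$:
$$
\begin{aligned}
\text{minimize}\quad&\sum_{e\in\mathcal E}\Big(c_e^TYc_e-2c_e^TXa_e+\|a_e\|^2-\tilde d_e^{\,2}+b_e\Big)^2\\
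\text{subject to}\quad& b_e\ge0\ \ (e\in\mathcal E),\qquad Z=\begin{bmatrix}Y&X\\X^T&I_k\end{bmatrix}\succeq0 .
\end{aligned}\tag{1}
$$
Its output is $X$. A *solution* is a minimizer, and its *rank* is the rank of $Z$. We call (1) *exact* if its only solution is $(P,PP^T,\beta)$.

Put $W=Y-XX^T$. By the Schur complement, $Z\succeq0$ if and only if $W\succeq0$, and $\operatorname{rank}Z=k+\operatorname{rank}W$. The bracket in (1) equals
$$\|v_e(X)\|^2+c_e^TWc_e-\tilde d_e^{\,2}+b_e .$$
The triple $(P,PP^T,\beta)$ is feasible and has cost zero. So a feasible triple is a solution exactly when every bracket vanishes, and $b_e$ is then just a slack variable. We may therefore identify solutions with the pairs $(X,W)$ such that $W\succeq0$ and
$$
\boxed{\ \|v_e(X)\|^2+c_e^TWc_e\ \le\ \tilde d_e^{\,2}\quad\text{for all }e\in\mathcal E.\ }\tag{2}
$$
Exactness means that $(P,0)$ is the only such pair.

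### A. Non-cooperative case

With one agent, $P$ is a point $p$, and $(X,W)$ consists of a point $x$ and a scalar $w\ge0$. The following result illustrates (2) and is not needed later.

**Theorem 1** ([4, Theorem 1]). *If $p$ lies in the convex hull of the anchors to which it has LOS edges, then (1) is exact.*

*Proof.* Write $p=\sum_\ell\lambda_\ell a_\ell$ as a convex combination of those anchors. By (2), every solution satisfies
$$0\ \ge\ \sum_\ell\lambda_\ell\big(\|x-a_\ell\|^2+w-\|p-a_\ell\|^2\big)=\|x-p\|^2+w .$$
Hence $x=p$ and $w=0$. ∎

This is the one-vertex case of Connelly's energy argument [7].

### B. Cooperative case

*Definition.* For $h\ge k$, regard $\mathbb R^k$ as the subspace $\mathbb R^k\times\{0\}$ of $\mathbb R^h$, and keep the anchors fixed. A *contraction in $\mathbb R^h$* is a placement of the agents in $\mathbb R^h$, other than the true one, in which each LOS edge $e$ has length at most $d_e$. The LOS network is *non-contractible* if it has no contraction in any dimension $h\ge k$.

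This is the definition in [4]. Its additional clause, that the distances have a unique realization in $\mathbb R^k$, follows from the case $h=k$.

We now prove the main theorem. The second sentence of (i) strengthens the statement in [4].

**Theorem 2.**

*(i) If the LOS network is non-contractible, then (1) is exact. It suffices that there be no contraction in $\mathbb R^k$.*

*(ii) If the maximum rank of a solution is $k$, then (1) is exact.*

*Proof.* Let $(X,W)$ be a solution. Dropping the nonnegative term $c_e^TWc_e$ from (2) gives
$$\|v_e(X)\|\le\tilde d_e\quad\text{for all }e\in\mathcal E.\tag{3}$$

(i) On LOS edges $\tilde d_e=d_e$. Since $X$ is not a contraction, (3) forces $X=P$. This already proves that the output is correct.

To see that $W=0$ as well, put $X=P$ in (2). On each LOS edge we get $c_e^TWc_e=0$, and hence $Wc_e=0$ because $W\succeq0$. For any $C\in\mathbb R^{N\times k}$, the placement $P+WC$ therefore has the same LOS edge vectors as $P$. It is not a contraction, so $WC=0$. As $C$ is arbitrary, $W=0$.

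(ii) The hypothesis says that every solution has $W=0$. Put $S=(X+P)/2$ and $T=(X-P)/2$. By the parallelogram law and (3),
$$\|v_e(S)\|^2+\|T^Tc_e\|^2=\tfrac12\|v_e(X)\|^2+\tfrac12\|v_e(P)\|^2\le\tilde d_e^{\,2}.$$
This is (2) for the pair $(S,TT^T)$, which is thus a solution. Hence $TT^T=0$, that is, $X=P$. ∎

The text of [4] also describes non-contractibility as necessary, although its theorem and proof do not include that direction. Necessity holds as soon as the NLOS edges are actually biased.

**Theorem 3.** *Suppose that $\beta_e>0$ on every NLOS edge. Then the following are equivalent:*

*(a) the LOS network is non-contractible;*

*(b) it has no contraction in $\mathbb R^k$;*

*(c) the relaxation (1) is exact;*

*(d) the maximum rank of a solution is $k$;*

*(e) every solution has $X=P$.*

The idea is that a small step toward a contraction lengthens no LOS edge and stays within the slack of every NLOS edge. The proof is in the appendix.

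*Remark.* Moving $c_e^TWc_e$ into $b_e$ and setting $W=0$ never changes the cost in (1), whatever the measurements are. So even with additional noise, the outputs of (1) are exactly the minimizers of the convex function
$$\sum_{e\in\mathcal E}\max\{0,\ \|v_e(X)\|^2-\tilde d_e^{\,2}\}^2 .$$
This is a squared-distance analogue of the relaxation of Soares, Xavier and Gomes [8].

## IV. Validation

### A. Comparison with the earlier proof

The proof of (i) in [4] has four steps:

1. Use the uniqueness lemma behind (ii) to obtain a solution of rank above $k$.
2. Factor $Y-XX^T$ as a Gram matrix.
3. Append the factor to $X$ to obtain points in a higher dimension.
4. Check the agent and anchor distances of the new points.

Here the correctness of the output follows from (3) alone. The uniqueness of the auxiliary variables takes one more use of the hypothesis, again in $\mathbb R^k$. No matrix is factored, no higher-dimensional network is built, and (i) does not depend on (ii).

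### B. Examples

Three examples with $k=1$ show the scope of the argument and the statements.

*The shortcut is not available in the setting of [3].* Take anchors at $0$ and $3$, agents at $4$ and $5$, and the path through $0,4,5,3$ in that order. Its edge lengths are $4,1,2$. Only one choice of signs gives $\pm4\pm1\pm2=3$, so these lengths determine the agents on the line. They do not determine them in the plane: put the first agent at $(8/3,\,4\sqrt5/3)$, and the second one third of the way from there to $(3,0)$. With equality constraints, higher dimensions must therefore be examined. With upper bounds, Theorem 2 shows that they need not be.

*The rank must be that of $Z$.* Take one anchor at $0$ and one agent at $1$, joined by a LOS edge. The solutions are given by $x^2\le y\le1$. The maximum rank of $Y$ is $1=k$, yet the output is not unique. The maximum rank of $Z$, which is the rank used in the appendix of [4], is $2$.

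*Theorem 3 needs positive biases.* Take an agent at $0$ joined to anchors at $\pm1$. Declare one edge NLOS but give it zero bias. The LOS network is contractible. However, adding the two inequalities (2) gives $x^2+w\le0$, so (1) is exact.

## V. Conclusion

The exactness theorem of [4] follows from the single inequality (2). Dropping its second term gives recovery under non-contractibility, and the parallelogram law gives the rank criterion. Applying Theorem 3 to the LOS edges alone also shows that the dimensions $h>k$ can be removed from the definition of non-contractibility. The problem of characterizing non-contractible networks, raised in [4], can therefore be studied entirely in $\mathbb R^k$.

## References

[1] J. Aspnes, D. Goldenberg and Y. R. Yang, "On the computational complexity of sensor network localization," *Algorithmic Aspects of Wireless Sensor Networks*, pp. 32–44, 2004.

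[2] P. Biswas and Y. Ye, "Semidefinite programming for ad hoc wireless sensor network localization," *Proc. IPSN*, pp. 46–54, 2004.

[3] A. M.-C. So and Y. Ye, "Theory of semidefinite programming for sensor network localization," *Mathematical Programming*, vol. 109, pp. 367–384, 2007.

[4] V. N. Ekambaram, G. Fanti and K. Ramchandran, "Semi-definite programming relaxation for non-line-of-sight localization," arXiv:1210.5031, 2012.

[5] L. Doherty, K. S. J. Pister and L. El Ghaoui, "Convex position estimation in wireless sensor networks," *Proc. IEEE INFOCOM*, vol. 3, pp. 1655–1663, 2001.

[6] P. Tseng, "Second-order cone programming relaxation of sensor network localization," *SIAM Journal on Optimization*, vol. 18, pp. 156–185, 2007.

[7] R. Connelly, "Rigidity and energy," *Inventiones Mathematicae*, vol. 66, pp. 11–33, 1982.

[8] C. Soares, J. Xavier and J. Gomes, "Simple and fast convex relaxation method for cooperative localization in sensor networks using range measurements," arXiv:1408.4728, 2014.

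## Appendix A: Proof of Theorem 3

The implications (a)⇒(b), (c)⇒(d) and (c)⇒(e) are immediate. Theorem 2 gives (b)⇒(c) and (d)⇒(c). It remains to prove (c)⇒(a) and (e)⇒(b).

Suppose that the rows of $[X'\ V]$ form a contraction in $\mathbb R^h$, where $X'$ has $k$ columns and $V$ has $h-k$. For $0<t\le1$, put
$$X_t=(1-t)P+tX',\qquad W_t=t^2VV^T,$$
with $W_t=0$ if $h=k$. Then $W_t\succeq0$ and $(X_t,W_t)\ne(P,0)$. For every edge,
$$
\|v_e(X_t)\|^2+c_e^TW_tc_e=\left\|(1-t)\begin{bmatrix}v_e(P)\\0\end{bmatrix}+t\begin{bmatrix}v_e(X')\\V^Tc_e\end{bmatrix}\right\|^2 .
$$
On a LOS edge both column vectors have norm at most $d_e$, so the right side is at most $d_e^2=\tilde d_e^{\,2}$. On each of the finitely many NLOS edges, the right side tends to $d_e^2<\tilde d_e^{\,2}$ as $t\to0$.

Thus $(X_t,W_t)$ satisfies (2) for all small $t>0$, and (c) fails. If $h=k$, then $X_t\neq P$, so (e) fails too. ∎
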